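# The spectrum of learning rates in kernel quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly the learning rate of kernel quantile regression can depend on the quantile level when no noise condition is assumed. For each $D\in(0,1]$ and $p\ge1$ we find an exponent $\theta_p(D)$ with two properties. One estimator attains it in $L^p$ outside a set of levels of zero $D$-dimensional Hausdorff measure. For every algorithm, a single distribution rules out a better exponent on a set of dimension at least $D$, for all $D$ and $p$ at once. The exponents have a phase transition in $p$. For the Sobolev space of order $\beta$ on the circle, the best $L^2$ exponent that can be guaranteed at almost every level is $\beta/(2\beta+2)$, below the classical $\beta/(2\beta+1)$. The upper bounds follow from an oracle inequality valid at every level. A one-pass, polynomial-time algorithm attains every $L^2$ exponent below the optimal one.

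*Keywords:* Quantile regression; Online learning; Reproducing kernel Hilbert space; Oracle inequality; Hausdorff dimension; Lower bounds

## 1. Introduction

We study the learning rate of quantile regression as a function of the quantile parameter.

Let $X$ be a complete separable metric space and $\rho$ a Borel probability measure on $X\times\mathbb R$ with $\int|y|\,d\rho<\infty$. Write $\rho_X$ for its marginal and $\rho_x$ for its conditional distributions. The quantile regression function at the *level* $\tau\in(0,1)$ is

$$f_\tau(x)=\inf\{y:\rho_x((-\infty,y])\ge\tau\}.$$

It minimizes the risk of the pinball loss $\psi_\tau(u)=u_+-\tau u$ (Koenker and Bassett, 1978). We learn it from an independent sample $\mathbf z=\{(x_t,y_t)\}_{t=1}^T$, using the reproducing kernel Hilbert space $\mathcal H_K$ of a bounded Mercer kernel $K$. The norm of $L^p_{\rho_X}$ is written $\|\cdot\|_p$, and $\|\cdot\|_\infty$ is the supremum norm.

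The usual rates for estimating $f_\tau$ rest on a noise condition, which requires $\rho_x$ to have enough mass near $f_\tau(x)$. Steinwart and Christmann (2011) introduced a general family of such conditions and derived rates for kernel methods. Conditions of this kind, or related curvature assumptions, also underlie results for additive kernels (Christmann and Zhou, 2016), random features (Wang and Feng, 2024) and online algorithms (Shen et al., 2024; Zhan, 2026). Without covariates, the error of sample quantiles integrated over all levels can be bounded with no such condition (Bobkov and Ledoux, 2019).

Hu et al. (2012) analyzed a kernel online algorithm and stressed that its performance may change with $\tau$. In their example the conditional density vanishes to order $\zeta$ at the median. Their $L^2$ bound is $O(T^{-1/(10+5\zeta)})$ at the median and $O(T^{-1/10})$ elsewhere. These are upper bounds for one algorithm, with one exceptional level. They lead one to ask how many levels of one distribution can be slow, how slow they can be, and whether another algorithm would avoid the slowdown.

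We answer these questions with the following estimator. For $0<a\le\infty$ put

$$\Phi_a(u)=|u|\min\{|u|,a\}.$$

Let $P_T$ denote the sample average. We take $T\ge100$ and put $\ell=(\log T)^3/T\le1$.

**Definition 1.** Let $R>0$, $0<s\le1$ and $\mathcal A=\{2^{-j}R:0\le j\le\lceil s^{-1}\log_2T\rceil\}$. Set

$$\Lambda_a(f,g)=P_T\Big[\min\{|f(x)-g(x)|,a\}\,\big(\psi_\tau(f(x)-y)-\psi_\tau(g(x)-y)\big)\Big],$$

$$\Gamma(f)=\max_{a\in\mathcal A}\ \sup_{\|g\|_K\le R}\ \frac{\Lambda_a(f,g)}{\big(P_T\Phi_a(f-g)+R^2\ell^{1/s}\big)^{1-s/2}}.$$

The estimator $\hat f_\tau$ minimizes $\Gamma$ over $\{\|f\|_K\le R\}$ up to an additive error $R^s\sqrt\ell$.

Since $\Gamma$ is continuous, we may take the first suitable element of a fixed dense sequence in the ball. This makes $\hat f_\tau$ Borel in $(\tau,\mathbf z)$.

Our aim is the exact relation between a learning rate and the Hausdorff dimension of the set of levels at which it can fail. We also show that the optimal $L^2$ exponents can be approached by a one-pass algorithm.

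The main difference from earlier analyses is that we do not pass through the excess pinball risk. That risk hardly notices a large error on a small set where the conditional density is low. Definition 1 compares two candidates most heavily where they disagree, and so detects such errors. Min–max estimators built from pairwise comparisons appear in Audibert and Catoni (2011) and Baraud et al. (2017). The new ingredient here is the weight.

## 2. Main results and effects of the quantile parameter

We measure the capacity of $\mathcal H_K$ by a standard interpolation inequality (e.g. Steinwart et al., 2009).

**Definition 2.** The pair $(K,\rho_X)$ has *capacity exponent* $s\in(0,1]$ if, for some $\kappa\ge1$,

$$\|f\|_\infty\le\kappa\|f\|_K\quad\text{and}\quad\|f\|_\infty\le\kappa\|f\|_K^s\|f\|_2^{1-s},\qquad f\in\mathcal H_K.\tag{2.1}$$

Every bounded kernel satisfies (2.1) with $s=1$. Our model case for each $s$ is the circle $\mathbb T=\mathbb R/\mathbb Z$ with Lebesgue measure and, in terms of Fourier coefficients $c_l(f)$,

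$$\|f\|_K^2=\sum_{l\in\mathbb Z}\lambda_l|c_l(f)|^2,\qquad\lambda_l=\begin{cases}(1+|l|)^{1/s},&s<1,\\(1+|l|)\log^2(e+|l|),&s=1.\end{cases}\tag{2.2}$$

For $s<1$ this is the Sobolev space $H^{1/(2s)}$. Inequality (2.1) follows by splitting the Fourier series at frequency $(\|f\|_K/\|f\|_2)^{2s}$.

**Definition 3.** For $0<\delta<\min\{\tau,1-\tau\}$, the *quantile gap* is $\Delta_{\tau,\delta}=f_{\tau+\delta}-f_{\tau-\delta}$. The level $\tau$ is *$D$-regular* if $\|\Delta_{\tau,\delta}\|_1=O(\delta^D)$ as $\delta\to0$.

A learning algorithm is a sequence of Borel maps $(\tau,\mathbf z,x)\mapsto f_{\mathbf z,\tau}(x)$, one for each $T$. Its exponent at the level $\tau$ is

$$\Theta_p(\tau)=\liminf_{T\to\infty}\frac{-\log\mathbb E\|f_{\mathbf z,\tau}-f_\tau\|_p}{\log T}.$$

For $0<D\le1$ and $1\le p<\infty$ define

$$\theta_p(D)=\min\left\{\frac{D}{2(1+sD)},\ \frac{D\,(1-s+2s/p)}{2(1+s+sD)}\right\}.\tag{2.3}$$

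The first term gives the minimum exactly when $p\le p_D:=(2+2sD)/(2+sD)$. Note that $1<p_D\le4/3$.

Our main result will be proved in Sections 5 and 6.

**Theorem 1.**

(a) *Assume (2.1) and take $R=\log T$ in Definition 1. For every $D\in(0,1]$, the levels that are not $D$-regular form a set of zero $D$-dimensional Hausdorff measure. At every $D$-regular level with $f_\tau\in\mathcal H_K$, and for every $1\le p<\infty$,*

$$\mathbb E\|\hat f_\tau-f_\tau\|_p\le T^{-\theta_p(D)}(\log T)^{O(1)}.$$

(b) *Let $0<s\le1$ and let $(K,\rho_X)$ be given by (2.2). For every learning algorithm there is a distribution $\rho$ with this marginal and with $\|f_\tau\|_K\le1$ for all $\tau$, such that for all $1\le p<\infty$ and $0<D\le1$,*

$$\dim_H\{\tau:\Theta_p(\tau)\le\theta_p(D)\}\ge D.$$

*For $D=1$ this set has full Lebesgue measure. The distribution has outputs in $[0,1/2]$, unique quantiles, and conditional densities bounded by $4$.*

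The function $\theta_p$ is strictly increasing in $D$. Applying (b) to the estimator of (a) therefore gives one distribution for which

$$\dim_H\{\tau:\Theta_p(\tau)\le\theta_p(D)\}=D\qquad\text{for all }D\text{ and }p.$$

The estimator uses neither $D$ nor $p$.

**Example 1.** Let $\mathcal H_K=H^\beta(\mathbb T)$ with $\beta>1/2$. The classical exponent $\beta/(2\beta+1)$ of Stone (1982) can be guaranteed at almost every level if and only if $p\le(4\beta+2)/(4\beta+1)$. In $L^2$ the optimal exponent is $\beta/(2\beta+2)$. The loss comes from a thin strip of low density that crosses the quantile curves, so that each curve is hard to locate over a short interval of inputs.

Part (a) is a consequence of the following oracle inequality, proved in Section 3.

**Theorem 2.** *Assume (2.1) and $\|f_\tau\|_K\le R$. For all $0<a\le\infty$ and $0<\delta<\min\{\tau,1-\tau\}$,*

$$\mathbb E\int\Phi_a(\hat f_\tau-f_\tau)\,d\rho_X\le C\left\{\int\Phi_a(\Delta_{\tau,\delta})\,d\rho_X+R^2\left(\frac{(\log T)^3}{T\delta^2}\right)^{1/s}\right\},\tag{2.4}$$

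*where $C$ depends only on $\kappa$ and $s$.*

For $a=\infty$ this bounds the mean squared error by $\|\Delta_{\tau,\delta}\|_2^2$ plus, up to logarithms, the squared error of interpolation from $T\delta^2$ noiseless observations.

**Remark 1.** Take $f_\tau\in\mathcal H_K$. Theorem 1 of Hu et al. (2012) gives the $L^2$ exponent $1/10$ under a noise condition and a continuity condition on $\rho_x$. With neither condition, Theorem 1(a) gives $1/6$ for every bounded kernel at almost every such level. Under their noise condition, $\|\Delta_{\tau,\delta}\|_\infty=O(\delta)$, and (2.4) gives the classical exponent $1/(2+2s)$. At the median of their example, (2.4) gives $1/(2+2\zeta+2s)$.

**Remark 2.** For bounded outputs, a unique quantile of $1$-average type $2$ in the sense of Steinwart and Christmann (2011) is $1$-regular. For $f_\tau\in\mathcal H_K$ they obtain the $L^1$ exponent $1/(3+s)$, assuming eigenvalue decay $O(i^{-1/s})$, which is weaker than (2.1). Theorem 1(a) gives $1/(2+2s)$ in $L^1$ and $1/(2+4s)$ in $L^2$.

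We do not know how to compute $\hat f_\tau$ efficiently. In $L^2$, however, its exponent can be approached by stochastic subgradient steps, as we prove in Section 4.

**Theorem 3.** *Assume (2.1). Suppose that $\|f_\sigma\|_K\le R$ for $|\sigma-\tau|\le d$, where $0<d<\min\{\tau,1-\tau\}$. For $0<D\le1$ and $\theta<\theta_2(D)$ there is a one-pass algorithm, depending only on $K,\kappa,s,\tau,d,R,D,\theta$, whose output $F$ satisfies*

$$\mathbb E\|F-f_\tau\|_2^2=O(T^{-2\theta})$$

*whenever $\tau$ is $D$-regular. It uses a number of arithmetic operations and kernel evaluations polynomial in $T$.*

We shall use the locally finite measure $\nu$ on $(0,1)$ defined by

$$\nu([\sigma,\sigma'))=\int(f_{\sigma'}-f_\sigma)\,d\rho_X.$$

It exists because $\sigma\mapsto\int f_\sigma\,d\rho_X$ is finite, nondecreasing and left continuous. Thus $\|\Delta_{\tau,\delta}\|_1=\nu([\tau-\delta,\tau+\delta))$.

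## 3. Level-insensitive analysis

In this section $C$ depends only on $\kappa$ and $s$. We may write $y_t=f_{U_t}(x_t)$, where the $U_t$ are independent, uniform on $(0,1)$ and independent of the inputs. Let $P$ denote expectation over $(x,U)$.

The function $\sqrt{\Phi_a}$ is increasing and concave on $[0,\infty)$ and vanishes at $0$. Hence

$$\big|\sqrt{\Phi_a(u)}-\sqrt{\Phi_a(v)}\big|\le\sqrt{\Phi_a(u-v)}.\tag{3.1}$$

Chaining through (3.1) is an idea we take from the work of Jambulapati et al. (2023) on sparsification in finite dimensions. We first need covering numbers for the sets

$$\mathcal F_{a,\mu}=\{e\in\mathcal H_K:\|e\|_K\le1,\ P\Phi_a(e)\le\mu\}.$$

**Lemma 1.** *Let $0<a\le\infty$ and $\mu\ge T^{-1/s}$. Every $e\in\mathcal F_{a,\mu}$ satisfies $\Phi_a(\|e\|_\infty)\le C\mu^{1-s}$. For any $x_1,\dots,x_T$, the covering number of $\mathcal F_{a,\mu}$ at radius $t$ in the seminorm $\max_i|e(x_i)|$ satisfies*

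$$\log\mathcal N(t)\le C\mu^{1-s}\log T/\Phi_a(t).$$

**Proof.** Both $\Phi_a$ and $\Phi_\infty$ are $2\kappa$-Lipschitz on $[-\kappa,\kappa]$. By symmetrization and contraction, the averages of $\Phi_a(e)$ over $M$ independent inputs have expected uniform deviation at most $8\kappa^2/\sqrt M$ on the unit ball of $\mathcal H_K$. The same holds for $e^2$. So for $M=\lceil(16\kappa^2/\mu)^2\rceil$ there are points $u_1,\dots,u_M$ whose average $P'$ has both deviations at most $\mu$. Here $\log(2M)\le C\log T$.

Give $\mathcal H_K$ the Hilbert norm $\|f\|_*^2=P'f^2+\mu\|f\|_K^2$. By homogeneity, $\|f\|_2\le\|f\|_*$. By (2.1), the reproducing kernel $K^*$ of this norm satisfies

$$\|K^*_x\|_*\le b:=\kappa\mu^{-s/2}.$$

For $e\in\mathcal F_{a,\mu}$ we have $P'\Phi_a(e)\le2\mu$. Write $e=e_0+e_1$ with

$$e_1=\frac1M\sum_{j:\,|e(u_j)|>a}e(u_j)K^*_{u_j}.$$

Then $e_1$ lies in $2\mu/a$ times the absolutely convex hull of the $K^*_{u_j}$. Also

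$$\langle e_0,f\rangle_*=P'[e\mathbf 1_{|e|\le a}f]+\mu\langle e,f\rangle_K\le\sqrt{3\mu}\,\|f\|_*,$$

so $\|e_0\|_*\le\sqrt{3\mu}$. Thus $\|e\|_\infty\le b\sqrt{3\mu}+2\mu b^2/a$, and (3.1) gives $\Phi_a(\|e\|_\infty)\le10\mu b^2$.

We use two consequences of Sudakov's inequality and its dual (Ledoux and Talagrand, 1991, Section 3.3).

- The absolutely convex hull of $M$ vectors of norm at most $L$ is covered by $\exp(CL^2\log(2M)/r^2)$ Hilbert balls of radius $r$.
- A $\|\cdot\|_*$-ball of radius $r$ is covered by $\exp(Cr^2b^2\log T/t^2)$ balls of radius $t$ in our seminorm.

The second statement bounds the logarithmic covering number of the parts $e_0$ by $C\mu b^2\log T/t^2$. If $a=\infty$, then $e_1=0$. Otherwise apply both statements in turn, with $L=2\mu b/a$ and $r^2=\mu t/a$. This gives the bound $C\mu b^2\log T/(at)$ for the parts $e_1$. Adding the two bounds proves the lemma. □

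**Lemma 2.** *Fix $0<a\le\infty$ and a measurable $\xi:(0,1)\to[-1,1]$. Put $V(e)=P\Phi_a(e)+\ell^{1/s}$. With probability at least $1-T^{-3/s}$,*

$$\big|(P_T-P)[\xi(U)\Phi_a(e_+(x))]\big|\le C\sqrt\ell\,V(e)^{1-s/2}\qquad\text{for all }\|e\|_K\le1.\tag{3.2}$$

*On this event for $\xi=1$, the same functions $e$ satisfy*

$$C^{-1}V(e)\le P_T\Phi_a(e)+\ell^{1/s}\le CV(e).\tag{3.3}$$

**Proof.** Fix $\mu\ge\ell^{1/s}$ and put $z_e=\sqrt{\Phi_a(e_+)}$ for $e\in\mathcal F_{a,\mu}$. By Lemma 1 and (3.1), these functions are bounded by $C\mu^{(1-s)/2}$. Their logarithmic covering number on the sample at radius $t$ is at most $C\mu^{1-s}\log T/t^2$.

Let $S=\sup_eP_Tz_e^2$. The empirical $L^2$ distance between $\xi z_e^2$ and $\xi z_{e'}^2$ is at most $2\sqrt S\max_i|z_e(x_i)-z_{e'}(x_i)|$. Symmetrization and Dudley's entropy integral, truncated at $t=\mu^{(1-s)/2}/T$, give

$$\mathbb E\sup_e|(P_T-P)\xi z_e^2|\le C\sqrt{\ell\mu^{1-s}\,\mathbb ES}.$$

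Take $\xi=1$ and use $\ell\le\mu^s$. We get $\mathbb ES\le\mu+C\sqrt{\mu\,\mathbb ES}$, and so $\mathbb ES\le C\mu$. For every $\xi$, the expected supremum is therefore at most $C\sqrt\ell\,\mu^{1-s/2}$.

The functions $\xi z_e^2$ are bounded by $C\mu^{1-s}$ and have variance at most $C\mu^{2-s}$. By Talagrand's inequality (Bousquet, 2002), with probability at least $1-e^{-v}$ the supremum is at most

$$C\big(\sqrt\ell\,\mu^{1-s/2}+\mu^{1-s/2}\sqrt{v/T}+\mu^{1-s}v/T\big).$$

For $v$ a constant multiple of $\log T$, this is at most $C\sqrt\ell\,\mu^{1-s/2}$. Since $P\Phi_a(e)\le\kappa^2$, a union bound over $O(\log T)$ values $\mu=2^j\ell^{1/s}$ proves (3.2).

Finally, (3.2) for $e$ and $-e$ and Young's inequality give $|(P_T-P)\Phi_a(e)|\le V(e)/2+C\ell^{1/s}$. This implies (3.3). □

The quantile gap enters through a one-sided form of the identity of Knight (1998). Put

$$\xi_0=\mathbf 1_{U\le\tau}-\tau,\qquad\xi_+=\mathbf 1_{\tau<U\le\tau+\delta},\qquad\xi_-=\mathbf 1_{\tau-\delta<U\le\tau}.$$

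For $y=f_U(x)$ and $v\in\mathbb R$, omitting the argument $x$, we have

$$\psi_\tau(v-y)-\psi_\tau(f_\tau-y)\ge\xi_0(v-f_\tau)+\xi_+(v-f_{\tau+\delta})_++\xi_-(f_{\tau-\delta}-v)_+.\tag{3.4}$$

Indeed, the left side minus $\xi_0(v-f_\tau)$ equals $(y-v)_+$ if $U\le\tau$ and $(v-y)_+$ if $U>\tau$. Integrating over $U$ gives

$$\int\{\psi_\tau(v-y)-\psi_\tau(f_\tau-y)\}\,d\rho_x(y)\ge\delta\operatorname{dist}(v,[f_{\tau-\delta},f_{\tau+\delta}]).\tag{3.5}$$

**Proof of Theorem 2.** By rescaling the outputs we may assume $R=1/2$. Write $\Delta=\Delta_{\tau,\delta}$. We work on the event where Lemma 2 holds for all $a\in\mathcal A$ and $\xi\in\{1,\xi_0,\xi_+,\xi_-\}$. Its complement contributes at most $CT^{-1/s}$ to the left side of (2.4).

Let $a\in\mathcal A$, $\|f\|_K\le R$ and $e=f-f_\tau$, with positive and negative parts $e_\pm$. Considering the cases $\Delta\le e_\pm/2$ and $\Delta>e_\pm/2$ shows that

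$$\min\{|e|,a\}\,(e_\pm-\Delta)_+\ge\tfrac12\Phi_a(e_\pm)-2\Phi_a(\Delta).$$

Multiply (3.4) by $\min\{|e|,a\}$ and average over the sample. The first term becomes $P_T[\xi_0(\Phi_a(e_+)-\Phi_a(e_-))]$, whose population counterpart is zero. Dropping the other two terms and applying (3.2) gives

$$\Lambda_a(f,f_\tau)\ge-C\sqrt\ell\,V(e)^{1-s/2}.\tag{3.6}$$

Keeping them gives

$$\Lambda_a(f,f_\tau)\ge\tfrac\delta2P\Phi_a(e)-C\sqrt\ell\,V(e)^{1-s/2}-2Z,\qquad Z=P_T[(\xi_++\xi_-)\Phi_a(\Delta)].\tag{3.7}$$

Since $\Lambda_a$ is antisymmetric, (3.6) and (3.3) imply $\Gamma(f_\tau)\le C\sqrt\ell$. Hence $\Gamma(\hat f_\tau)\le C\sqrt\ell$. With $V=V(\hat f_\tau-f_\tau)$, it follows that $\Lambda_a(\hat f_\tau,f_\tau)\le C\sqrt\ell\,V^{1-s/2}$. We combine this with (3.7) and with $\ell^{1/s}\le\sqrt\ell\,V^{1-s/2}$ to obtain

$$\delta V\le C\sqrt\ell\,V^{1-s/2}+4Z.$$

Therefore $V\le C(\ell/\delta^2)^{1/s}+8Z/\delta$. Since $\mathbb EZ=2\delta P\Phi_a(\Delta)$, this proves (2.4) for $a\in\mathcal A$.

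If $a<\min\mathcal A$, the left side of (2.4) is at most $\kappa T^{-1/s}$. Otherwise let $a'$ be the largest element of $\mathcal A$ not exceeding $a$. Then $\Phi_a\le2\kappa\Phi_{a'}$ on $[-\kappa,\kappa]$ and $\Phi_{a'}\le\Phi_a$ everywhere, so the bound for $a'$ gives the bound for $a$. □

## 4. Online iteration and its error analysis

The online algorithm maintains a shrinking tube around each quantile function. Its two sides are learned at neighbouring levels, a device used for confidence intervals by Fan and Liu (2016). The width of the tube takes the place of the weight in Definition 1.

**Definition 4.** Given a number of rounds $J$, put

$$c=\frac D{1+s},\qquad m=\lceil\log_2T\rceil,\qquad n=\Big\lfloor\frac T{J(m+1)}\Big\rfloor,\qquad\delta_k=\frac{2^{-k-1}d}J,$$

$$\mathcal G_j=\{\sigma\in\tau+\delta_m\mathbb Z:|\sigma-\tau|\le(1-j/J)d\},\qquad r_0=1,\qquad r_j=\big(r_{j-1}^{1-s}/\sqrt n\big)^{c/(1+c)}.$$

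Start with $F^0_\sigma=0$ for $\sigma\in\mathcal G_0$. Round $j=1,\dots,J$ reads $m+1$ new blocks of $n$ observations, numbered $0,\dots,m$. With $r=r_{j-1}$, it proceeds as follows.

1. Let $P_n$ be the average over block $0$. Let $K^*$ be the reproducing kernel of the norm $\|f\|_*^2=P_nf^2+r^2\|f\|_K^2$. For $\sigma'\in\mathcal G_{j-1}$, let $h_{\sigma'}$ minimize $P_n(f-F^{j-1}_{\sigma'})^2+r^2\|f\|_K^2$ over $\mathcal H_K$.

2. For each $\sigma\in\mathcal G_j$, set $I_0(x)=[-\kappa R,\kappa R]$. For $k=1,\dots,m$, let $w(x)$ be the length of $I_{k-1}(x)$. The upper and lower *windows* consist of the grid levels $\sigma'$ with $\delta_k\le\pm(\sigma'-\sigma)\le2\delta_k$. For each such level, run on block $k$ the recursion

$$u_1=h_{\sigma'},\qquad u_{t+1}=u_t-\eta\,w(x_t)\big(\mathbf 1_{y_t<u_t(x_t)}-\sigma'\big)K^*_{x_t},\qquad\eta=\frac{r^{1+s}}{\delta_k^c\sqrt n},\tag{4.1}$$

and put $\bar u_{\sigma'}=n^{-1}\sum_{t=1}^nu_t$. Let $u^\pm(x)$ be medians of the values $\bar u_{\sigma'}(x)$ over the two windows. Let $I_k(x)$ be the closed interval between the projections of $u^-(x)$ and $u^+(x)$ onto $I_{k-1}(x)$.

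3. Let $F^j_\sigma(x)$ be the midpoint of $I_m(x)$.

The output is $F=F^J_\tau$.

All recursions on a block run in parallel, and there are $O(T^2)$ of them. The kernel is

$$K^*(x,x')=r^{-2}\{K(x,x')-\mathbf k(x)^\top(\mathbf K+nr^2I)^{-1}\mathbf k(x')\},$$

where $\mathbf K$ is the Gram matrix of block $0$ and $\mathbf k(x)$ is the vector of kernel values between $x$ and that block. So the algorithm makes one pass and has polynomial cost.

Let $\nu'$ be the restriction of $\nu$ to $[\tau-d,\tau+d)$. Call a grid level $\sigma$ *$A$-good* if $\nu'([\sigma-\delta,\sigma+\delta])\le A\delta^D$ for all $\delta\ge\delta_m$. A $D$-regular $\tau$ is $A$-good for some $A$ independent of $T$. The medians work because most neighbours of a good level are good.

**Lemma 3.** *If $\sigma$ is $A$-good, then at least three quarters of the levels in each of its windows are $84A$-good.*

**Proof.** Let $\sigma'$ be in a window of index $k$. For $\delta\ge\delta_k$ we have $\nu'([\sigma'-\delta,\sigma'+\delta])\le A(3\delta)^D$. So if $\sigma'$ is not $84A$-good, it is the centre of an interval of radius $\delta\in[\delta_m,\delta_k)$ with measure greater than $84A\delta\,\delta_k^{D-1}$.

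Select disjoint intervals of this kind whose triples cover all such $\sigma'$. They lie in $[\sigma-3\delta_k,\sigma+3\delta_k]$, which has measure at most $3A\delta_k^D$. Their radii therefore sum to at most $\delta_k/28$. The triple of an interval of radius $\delta$ contains at most $7\delta/\delta_m$ grid levels. Hence at most $\delta_k/(4\delta_m)$ of the $\delta_k/\delta_m+1$ levels in the window fail. □

The next lemma is the one-step analysis of the tube. In step $k$ at level $\sigma$, put

$$z^+=\operatorname{dist}(u^+,[f_\sigma,f_{\sigma+3\delta_k}]),\qquad z^-=\operatorname{dist}(u^-,[f_{\sigma-3\delta_k},f_\sigma]),$$

and $\zeta_k=\min\{w,z^+\}+\min\{w,z^-\}$.

**Lemma 4.** *At every $x$,*

$$|I_k|\le\Delta_{\sigma,3\delta_k}+\zeta_k,\qquad\operatorname{dist}(f_\sigma,I_k)\le\operatorname{dist}(f_\sigma,I_{k-1})+\zeta_k.$$

**Proof.** Let $\pi$ be the projection onto $I_{k-1}$, and let $v^\pm$ be the nearest points that define $z^\pm$. Then $|\pi u^\pm-\pi v^\pm|\le\min\{w,z^\pm\}$ and $|\pi v^+-\pi v^-|\le\Delta_{\sigma,3\delta_k}$. This gives the first bound.

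Since $v^-\le f_\sigma\le v^+$, the point $\pi f_\sigma$ is a convex combination of $\pi v^-$ and $\pi v^+$. The same combination of $\pi u^-$ and $\pi u^+$ belongs to $I_k$ and lies within $\zeta_k$ of $\pi f_\sigma$. This gives the second bound. □

**Proof of Theorem 3.** We have $r_j=n^{-\vartheta_j}$, where $\vartheta_0=0$ and

$$\vartheta_j=\frac c{1+c}\Big((1-s)\vartheta_{j-1}+\frac12\Big).$$

This sequence is nondecreasing with limit $c/(2+2sc)=\theta_2(D)<1/2$. Fix $J$ with $\vartheta_J>\theta$. It suffices to prove, for every $j\le J$ and every $A$, that for large $T$

$$\mathbb E\|F^j_\sigma-f_\sigma\|_2^2\le Cr_j^2\qquad\text{for all $A$-good }\sigma\in\mathcal G_j.\tag{4.2}$$

Constants may now depend on $A$, $j$ and the fixed parameters, but not on $T$, $k$ or $\sigma$. The case $j=0$ is clear. Assume (4.2) for $j-1$ and fix an $A$-good $\sigma\in\mathcal G_j$.

First we control the kernel and the starting points. For large $T$ we have $r^2\ge((\log n)^3/n)^{1/s}$. Apply (3.3) to block $0$ with $a=\infty$. Together with (2.1), it shows that $\sup_xK^*(x,x)\le Cr^{-2s}$ with probability at least $1-n^{-3}$. In all cases $K^*(x,x)\le\kappa^2r^{-2}\le\kappa^2n$. Writing $W_k^2=\mathbb E\int|I_k(x)|^2d\rho_X$, we get in step $k$

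$$\mathbb E\int w(x)^2K^*(x,x)\,d\rho_X\le Cr^{-2s}(W_{k-1}^2+n^{-2}).$$

Let $\sigma'$ be an $84A$-good level in a window. Since $h_{\sigma'}$ minimizes a nonnegative quadratic functional with quadratic part $\|\cdot\|_*^2$,

$$\mathbb E\|h_{\sigma'}-f_{\sigma'}\|_*^2\le\mathbb EP_n(f_{\sigma'}-F^{j-1}_{\sigma'})^2+r^2R^2\le Cr^2.$$

Next we analyze (4.1). Expand $\|u_{t+1}-f_{\sigma'}\|_*^2$, use the convexity of the loss, sum over $t$ and take expectations. By Jensen's inequality,

$$\mathbb E\int w\{\psi_{\sigma'}(\bar u_{\sigma'}-y)-\psi_{\sigma'}(f_{\sigma'}-y)\}\,d\rho\le\frac{Cr^2}{\eta n}+C\eta r^{-2s}(W_{k-1}^2+n^{-2}).\tag{4.3}$$

For $\sigma'$ in the upper window, (3.5) shows that the left side is at least

$$\delta_k\,\mathbb E\int w\operatorname{dist}(\bar u_{\sigma'},[f_\sigma,f_{\sigma+3\delta_k}])\,d\rho_X.$$

At each $x$, at least half of these distances are at least $z^+(x)$. By Lemma 3, $z^+(x)$ is therefore at most four times their average over the $84A$-good levels of the window. The lower window is treated in the same way.

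Put $q_k=r^{1-s}/(\delta_k^{1+c}\sqrt n)$, and let $k^*$ be the largest index with $q_{k^*}\le1$. For large $T$ we have $1\le k^*<m$ and $n^{-1/2}\le r_j\le\delta_{k^*}^c\le2r_j$. Since $\zeta_k^2\le2w(z^++z^-)$, (4.3) gives

$$\mathbb E\|\zeta_k\|_2^2\le Cq_k(\delta_k^{2c}+W_{k-1}^2),\qquad k\le k^*.\tag{4.4}$$

Finally we iterate. For $\Delta=\Delta_{\sigma,3\delta_k}$, (2.1) gives $\|\Delta\|_2^2\le\kappa(2R)^s\|\Delta\|_1\|\Delta\|_2^{1-s}$, and so $\|\Delta\|_2\le C\delta_k^c$. By Lemma 4 and (4.4), the numbers $v_k=W_k/\delta_k^c$ satisfy

$$v_k\le C+C\sqrt{q_k}\,(1+v_{k-1}).$$

Here $v_0$ is bounded and $q_k\le2^{k-k^*}$. The coefficient $C\sqrt{q_k}$ is thus at most $1/2$ except in a bounded number of final steps, and $v_k\le C$ for all $k\le k^*$.

Now $f_\sigma\in I_0$ and $F^j_\sigma\in I_{k^*}$. Lemma 4 and (4.4) yield

$$\big(\mathbb E\|F^j_\sigma-f_\sigma\|_2^2\big)^{1/2}\le W_{k^*}+C\sum_{k\le k^*}\sqrt{q_k}\,\delta_k^c\le C\delta_{k^*}^c\le Cr_j.$$

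The sum is dominated by its last term because its terms are proportional to $\delta_k^{(c-1)/2}$ and $c<1$. This proves (4.2). □

## 5. Estimating total error

We now convert the oracle inequality into $L^p$ bounds by choosing a different $\delta$ for each scale $a$.

**Proof of Theorem 1(a).** Consider the levels in a compact interval $I\subset(0,1)$ that are not $D$-regular. For any $A$ and any small $\eta>0$, each of them is the centre of an interval of radius $\delta<\eta$ with $\nu$-measure greater than $A\delta^D$. These intervals lie in a fixed compact interval $I'\subset(0,1)$. By the Vitali covering lemma, some disjoint subfamily covers the levels after enlargement by a factor $5$. The $D$-th powers of the enlarged lengths sum to at most $10^D\nu(I')/A$. Letting $\eta\to0$ and $A\to\infty$ proves the first assertion.

Now let $\tau$ be $D$-regular with $f_\tau\in\mathcal H_K$, and put $e=\hat f_\tau-f_\tau$. We write $\lesssim$ for inequalities that hold for large $T$ up to a constant times a power of $\log T$. Since $\Phi_a(u)\le a|u|$, Theorem 2 gives, for small $\delta$,

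$$\mathbb EP\Phi_a(e)\lesssim a\delta^D+(T\delta^2)^{-1/s}.$$

Put $a_0=T^{-\theta_1(D)}$, $r=T^{-\theta_2(D)}$ and $a_1=r^{1-s}\ge a_0$. For $a\ge a_0$ choose $\delta=(a^sT)^{-1/(2+sD)}$, which tends to zero uniformly in $a$. Then

$$\mathbb EP\Phi_a(e)\lesssim a^{2/(2+sD)}T^{-D/(2+sD)}=a^{2-p_D}a_0^{p_D}.\tag{5.1}$$

The right side equals $a_0^2$ at $a=a_0$ and $r^2$ at $a=a_1$.

We have $\|e\|_2^2\le\max\{1,\|e\|_\infty/a_1\}P\Phi_{a_1}(e)$, and (2.1) gives $\|e\|_\infty\lesssim\|e\|_2^{1-s}$. Hence

$$\|e\|_2\lesssim(P\Phi_{a_1}(e))^{1/2}+(P\Phi_{a_1}(e)/a_1)^{1/(1+s)}.$$

By Jensen's inequality, $\mathbb E\|e\|_2\lesssim r$ and $\mathbb E\|e\|_\infty\lesssim a_1$. For $p\ge2$,

$$\|e\|_p\le\|e\|_\infty^{1-2/p}\|e\|_2^{2/p}\lesssim\|e\|_2^{1-s+2s/p},$$

so $\mathbb E\|e\|_p\lesssim r^{1-s+2s/p}$.

For $1\le p<2$, we split according to the size of $|e|$:

$$\|e\|_p^p\le a_0^p+4\sum_{a=2^ja_0<a_1,\ j\ge0}a^{p-2}P\Phi_a(e)+\|e\|_\infty^{p-1}P\Phi_{a_1}(e)/a_1.$$

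The sum has $O(\log T)$ terms. The bounds that (5.1) gives for them are monotone in $a$, so its expectation is $\lesssim a_0^p+a_1^{p-2}r^2$. By Hölder's inequality, the $p$-th root of the last term has expectation $\lesssim a_1^{1-2/p}r^{2/p}=r^{1-s+2s/p}$. Altogether $\mathbb E\|e\|_p\lesssim a_0+r^{1-s+2s/p}$, which is the bound stated. □

## 6. An extremal example

We prove Theorem 1(b). As with the individual lower rates in Györfi et al. (2002, Chapter 3), we combine infinitely many hard problems in one distribution. We do so by composing smooth changes of the level variable, in the spirit of Anosov and Katok (1970).

We begin with one such change. Fix $\beta>1/2$, $0<D\le1$ and $0<\varepsilon<1/4$, and let $N$ be large. Choose smooth functions with values in $[0,1]$ as follows.

- $\varphi$ is supported in $[-3/4,3/4]$, equals $1$ on $[-1/4,1/4]$, and its integer translates sum to $1$.
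- $S$ is nondecreasing, equals $0$ on $(-\infty,-1]$ and equals $1$ on $[1,\infty)$.
- $h$ vanishes at $0$ and $1$ and equals $1$ on $[\varepsilon,1-\varepsilon]$.

The functions $\varphi_j(x)=\varphi(Nx-j)$, $j\in\mathbb Z/N\mathbb Z$, form a partition of unity on $\mathbb T$. We have $\varphi_j=1$ on the arc $C_j$ of length $1/(2N)$ centred at $j/N$. There are two types of construction:

$$\text{dense:}\quad n=\lceil N^\beta/\varepsilon\rceil,\ \ b_i=1;\qquad\qquad\text{sparse:}\quad n=N\lceil N^{\beta-1/2}/\varepsilon\rceil,\ \ b_i=N\varphi_{i\bmod N}.$$

For both types put $\delta=n^{-1/D}/8$, $t_i=(i-\frac12)/n$ and $a=\varepsilon\|b_1\|_\infty/n$. For $\omega\in\{-1,1\}^N$ define

$$V_\omega(x,u)=u+2\delta h(u)\sum_j\omega_j\varphi_j(x),\qquad H(x,v)=\frac1n\sum_{i=1}^nb_i(x)S\Big(\frac{v-t_i}\delta\Big),$$

$$G_\omega(x,u)=(1-\varepsilon)V_\omega(x,u)+\varepsilon H(x,V_\omega(x,u)).$$

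The levels that this construction makes hard are

$$E=\{\tau\in[\varepsilon,1-\varepsilon]:|\tau-t_i|\le\delta\text{ for some }i\}.$$

For $\tau\in E$ near $t_i$, let $\mathcal J$ consist of all indices $j$ in the dense case, and of $i\bmod N$ alone in the sparse case. Put $B=\bigcup_{j\in\mathcal J}C_j$. Its length $|B|$ is $1/2$ or $1/(2N)$, respectively.

**Lemma 5.** *For all large $N$ the following hold.*

(i) *$G_\omega$ is smooth, $G_\omega(x,\cdot)$ maps $[0,1]$ onto itself, and $\partial_uG_\omega\ge1-2\varepsilon$.*

(ii) *$\|G_\omega(\cdot,u)-u\|_{H^\beta}\le C_\beta\varepsilon$ for all $u$, with $C_\beta$ independent of $\varepsilon$, $N$ and $\omega$.*

(iii) *Let $T=\lfloor c_\varepsilon N/\delta^2\rfloor$ with $c_\varepsilon>0$ small enough. Changing one sign in $\omega$ changes the law of $T$ independent copies of $(x,G_\omega(x,U))$ by at most $1/2$ in total variation.*

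(iv) *For $\tau\in E$, $j\in\mathcal J$ and $x\in C_j$, the value $G_\omega(x,\tau)$ depends on $\omega$ only through $\omega_j$. Its two possible values differ by at least $a$.*

**Proof.** (i) The map $V_\omega(x,\cdot)$ fixes $0$ and $1$ and has derivative $1+O_\varepsilon(\delta)$. The map $H(x,\cdot)$ is nondecreasing, with $H(x,0)=0$ and $H(x,1)=n^{-1}\sum_ib_i(x)=1$. This proves (i).

(ii) Fix $u$. The $k$-th derivative of $V_\omega-u$ in $x$ is $O(\delta N^k)$ for $k\ge0$. Interpolation between Sobolev norms gives $\|V_\omega-u\|_{H^\beta}\le C\delta N^\beta\le C\varepsilon$. It remains to bound the $H^\beta$ norm of $F=H(\cdot,V_\omega(\cdot,u))$ by a constant.

Since $|V_\omega-u|\le2\delta$ and $6\delta<1/n$, at most one of the factors $S$ varies with $x$. So for some $i_0$,

$$F=\frac1n\sum_{i<i_0}b_i+\frac1nb_{i_0}S\Big(\frac{V_\omega-t_{i_0}}\delta\Big).$$

The last factor has $k$-th derivative $O(N^k)$, and $0\le F\le1$.

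In the dense case, $F$ has oscillation at most $1/n$ and $\|F^{(k)}\|_\infty\le C_kN^k/n$ for $k\ge1$. Thus $\|F\|_{H^\beta}\le1+CN^\beta/n\le C$.

In the sparse case, a sum of consecutive $\varphi_j$ is locally constant except near its two ends. So $F'$ is supported on a set of length $O(1/N)$, and $\|F^{(k)}\|_1\le C_kN^k/n$ for $k\ge1$. Hence $|c_l(F)|\le C_kn^{-1}(N/|l|)^k$ for $l\ne0$. Use $k=1$ for $|l|\le N$ and a large $k$ for $|l|>N$. Since $\beta>1/2$, we get $\|F\|_{H^\beta}\le1+CN^{\beta+1/2}/n\le C$.

(iii) Given $x$, the variable $V_\omega(x,U)$ has density $1+O_\varepsilon(\delta)$ on $[0,1]$. Changing $\omega_j$ affects this density only when $x\in\operatorname{supp}\varphi_j$. The Kullback–Leibler divergence between the two laws of $(x,V_\omega)$ is therefore $O_\varepsilon(\delta^2/N)$. The pair $(x,G_\omega)$ is the image of $(x,V_\omega)$ under a map independent of $\omega$, so Pinsker's inequality gives (iii).

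(iv) On $C_j$ we have $V_\omega(x,\tau)=\tau+2\delta\omega_j$. Thus $S((V_\omega-t_i)/\delta)$ equals $1$ if $\omega_j=1$ and $0$ if $\omega_j=-1$. All other terms of $G_\omega$ are nondecreasing in $V_\omega$, and $\varepsilon b_i(x)/n=a$. □

As $N\to\infty$, uniformly in $p$,

$$\begin{aligned}\text{dense:}&\quad T\asymp N^{1+2\beta/D},&&a|B|^{1/p}\asymp N^{-\beta};\\\text{sparse:}&\quad T\asymp N^{1+(2\beta+1)/D},&&a|B|^{1/p}\asymp N^{-(\beta-1/2+1/p)}.\end{aligned}$$

Hence

$$a|B|^{1/p}\asymp T^{-\vartheta(p)},\tag{6.1}$$

where $\vartheta(p)$ is the first term of (2.3) in the dense case and the second in the sparse case, with $s$ replaced by $1/(2\beta)$.

**Proof of Theorem 1(b).** First we construct the distribution. Assign to each stage $k\ge1$ a rational $D_k\in(0,1]$ and a type, so that every such pair occurs infinitely often. Put $\beta_k=1/(2s)+1/k$. With $G_{\omega^k}$ the map of stage $k$, define

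$$Q_0(x,u)=u/2,\qquad Q_k(x,u)=Q_{k-1}(x,G_{\omega^k}(x,u)).$$

The parameters are chosen inductively and do not depend on the signs. We start from $T_0=a_0=\delta_0=1$.

For $\beta>1/2$ the space $H^\beta(\mathbb T)$ is an algebra, and composition with a smooth function maps its bounded sets to bounded sets (Runst and Sickel, 1996, Chapters 4 and 5). Apply this to the identity

$$Q_{k-1}(x,u+g)-Q_{k-1}(x,u)=g\int_0^1\partial_uQ_{k-1}(x,u+tg)\,dt,\qquad g=G_{\omega^k}(x,u)-u.$$

There are finitely many possible functions $Q_{k-1}$, and $H^{\beta_k}$ embeds continuously in $\mathcal H_K$. By Lemma 5(ii), we can choose $\varepsilon_k\le2^{-k-4}/T_{k-1}$ so small that, for all large $N_k$, all signs and all $u$,

$$\|Q_k(\cdot,u)-Q_{k-1}(\cdot,u)\|_K\le2^{-k}a_{k-1}/(100\kappa).\tag{6.2}$$

Then we take $N_k$ so large that Lemma 5 applies and

$$T_k>T_{k-1},\qquad a_k<a_{k-1},\qquad n_k\ge\delta_{k-1}^{-k},\qquad a_k|B_k|^{1/p}\ge T_k^{-\vartheta_k(p)-1/k}\ \text{ for all }p.\tag{6.3}$$

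The last requirement can be met by (6.1).

By (6.2), $Q_k$ converges uniformly to a continuous function $Q$ with $\|Q(\cdot,u)\|_K\le1$ and $\|Q-Q_k\|_\infty\le a_k/100$. By Lemma 5(i), $\partial_uQ_k\ge\frac12\prod_j(1-2\varepsilon_j)\ge\frac14$. Let $\rho$ and $\rho^k$ be the laws of $(x,Q(x,U))$ and $(x,Q_k(x,U))$. Then $\rho$ has the unique quantiles $f_\tau=Q(\cdot,\tau)$, outputs in $[0,1/2]$, and conditional densities at most $4$.

Given $x$, the variable $G_{\omega^k}(x,U)$ has density at most $(1-2\varepsilon_k)^{-1}$ on $[0,1]$. So $\rho^k$ and $\rho^{k-1}$ differ by at most $2\varepsilon_k$ in total variation. Summing over the later stages, we see that samples of size $T_k$ from $\rho$ and from $\rho^k$ differ by at most $1/8$ in total variation.

Second, we show that the given algorithm fails at a fixed level. Take all signs independent and uniform. Fix $\tau\in E_k$ and condition on $\omega^1,\dots,\omega^{k-1}$. For $j\in\mathcal J$, Lemma 5(iv) shows that the restriction of $Q_k(\cdot,\tau)$ to $C_j$ is one of two functions, selected by $\omega^k_j$. These functions are at least $a_k/4$ apart at every point.

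Guess $\omega^k_j$ by choosing the function nearer in $L^1(C_j)$ to the output $f_{\mathbf z,\tau}$ at sample size $T_k$. A wrong guess implies

$$\int_{C_j}|f_{\mathbf z,\tau}-f_\tau|\,dx\ge\Big(\frac18-\frac1{100}\Big)a_k|C_j|\ge\frac{a_k|C_j|}{10}.$$

Let $\pi_k$ be the expected fraction of wrong guesses among $j\in\mathcal J$ when the sample comes from $\rho^k$. It depends only on $\tau$ and $\omega^1,\dots,\omega^k$. By Lemma 5(iii), its average over $\omega^k$ is at least $1/4$. Hence $\pi_k\ge1/5$ with conditional probability at least $1/16$. On this event the expected fraction under $\rho$ is at least $1/5-1/8>1/20$. Hölder's inequality on $B_k$ then gives

$$\mathbb E\|f_{\mathbf z,\tau}-f_\tau\|_p\ge a_k|B_k|^{1/p}/200\qquad\text{for all }p.\tag{6.4}$$

Fix a rational $D$ and a type. Let $E_\infty$ be the set of levels that lie in $E_k$ for infinitely many stages with this $D$ and this type. For $\tau\in E_\infty$, the conditional Borel–Cantelli lemma shows that (6.4) holds at infinitely many of these stages, almost surely. By (6.3), and since $\beta_k\to1/(2s)$, almost surely

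$$\Theta_p(\tau)\text{ is at most the term of (2.3) belonging to this type, for all }p.\tag{6.5}$$

Third, we measure $E_\infty$. If $D=1$, the sets $E_k$ occupy a proportion tending to $1/4$ of every subinterval of $(0,1)$. The complement of any tail union of these sets then has no Lebesgue density point, so $E_\infty$ has full measure.

If $D<1$, we use the following estimate (Falconer, 2003, Example 4.6). Suppose that each interval of generation $i-1$ of a Cantor set contains at least $m_i\ge2$ intervals of generation $i$, separated by gaps of at least $\gamma_i$, where $\gamma_i$ decreases. Then the set has Hausdorff dimension at least

$$\liminf_i\frac{\log(m_1\cdots m_{i-1})}{-\log(m_i\gamma_i)}.$$

Let $k_1<k_2<\cdots$ be our stages, starting from a large $k_1$. Inside $\bigcap_iE_{k_i}$ we may take $m_i=\lfloor\delta_{k_{i-1}}n_{k_i}\rfloor$ and $\gamma_i=1/(2n_{k_i})$. By (6.3), $\log m_{i-1}\sim\log n_{k_{i-1}}$, while $-\log(m_i\gamma_i)\sim D^{-1}\log n_{k_{i-1}}$. Hence $\dim_HE_\infty\ge D$.

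Finally we fix the signs. For rational $D'<D$, Frostman's lemma provides a probability measure on $E_\infty$ that vanishes on all sets of dimension less than $D'$. For $D=1$ we use Lebesgue measure. None of these measures depends on the signs. By Fubini's theorem, for almost every choice of signs, (6.5) holds almost everywhere with respect to each of them.

There are countably many choices of $D$, $D'$ and type, so one choice of signs serves them all. Given $p$ and a rational $D$, take the type that gives the minimum in (2.3). This proves the assertion for rational $D$, including the statement about full measure. The general case follows because $\theta_p$ is increasing in $D$. □
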